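# Concept Drift Detection from Short Summaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common way to detect concept drift is to search a class $\mathcal F$ for a classifier that separates a window of recent examples from a window of older ones. This requires keeping the older examples. We ask how short a summary can replace them, when a data-independent random seed and the computation within each window are free. For every finite class of $[0,1]$-valued functions on a finite domain $\mathcal X$, two bits suffice to detect all drifts of size $\varepsilon$ with constant error probability, once the windows contain $O(\ln|\mathcal F|\ln|\mathcal X|/\varepsilon^4)$ examples. This length is optimal in the worst case. For linear classifiers with weights in $\{-1,0,1\}$ on $m$ binary features it is $\Theta(m^2/\varepsilon^4)$, provided that $\varepsilon$ is small and $m\ge3/\varepsilon^2$. We also determine the worst-case summary length, up to a constant factor, over a range of shorter windows. Finally, for binary classes on countable domains, bounded windows and summaries suffice if and only if the Littlestone dimension is finite. Bounded windows and bounded total memory suffice if and only if the class has a margin in some Hilbert space.

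## 1 Introduction

A system that learns from a data stream has to notice when its old examples stop describing the present. Dries and Rückert [13] treat this as a two-sample problem and let the data select the test statistic. Their SVM-based tests search for a classifier that tells two windows apart, and they account for the search with a uniform convergence bound. Their CNF test instead condenses the oldest data into a formula, against which later examples are evaluated. An exhaustive search of the first kind finds every drift that the class can see, but it needs the old examples. The second approach works with a summary, but has no such guarantee.

Summaries matter whenever old data must be deleted, reside on another machine, or belong to one of many past concepts. This raises a basic question: how much must be remembered about the past in order to detect every drift that is visible to a given class? One might expect the answer to be large, because the classifier that reveals the drift is known only after the old data are gone.

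Call a drift *of size $\varepsilon$* if it changes the mean of some function in $\mathcal F$ by $\varepsilon$. For a finite class on a finite domain $\mathcal X$, write $a=\ln(2|\mathcal F|)$ and $b=\ln(2|\mathcal X|)$. Uniform convergence calls for windows of length $n=O(a/\varepsilon^2)$, and storing a window takes $O(nb)$ bits. We prove the following results, all for error probability $1/3$.

1. Two bits suffice once $n$ is of order $ab/\varepsilon^4$. For small $\varepsilon$, no shorter length works for all classes, as long as $a$ and $b$ are at least of order $\ln(b/\varepsilon)$ and $\ln(a/\varepsilon)$, respectively. The hard classes consist of linear classifiers.
2. For every $n$ of order at least $a/\varepsilon^2$, a summary of $O(1+a^2b/(\varepsilon^4n))$ bits suffices. Under the same side conditions, this is optimal in the worst case for $n$ between the orders $a\varepsilon^{-2}\ln(a/\varepsilon)$ and $b/\varepsilon^4$.
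3. For binary classes on countable domains, detection with bounded windows and summaries is equivalent to learnability with a finite mistake bound. If the working memory is bounded too, it is equivalent to separability with a margin under a fixed kernel.

The first two upper bounds restrict only what is carried from one window to the next, and we do not claim that the tests are computationally efficient. The lower bounds apply in particular to the memory of every one-pass detector.

Section 2 discusses earlier work. Section 3 presents the tests, Section 4 gives the matching lower bounds, and Section 5 concludes. The proofs are collected in the Appendix.

## 2 Related Work

Kifer *et al.* [19] measure drift by the largest change in probability over a class of sets, and show that finite VC dimension suffices when the windows are stored. Bun *et al.* [7] study the sample complexity of such tests, again without a memory limit. On the practical side, past concepts have been summarized by code tables [20] and by vectors of meta-features [17].

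Our model is the one-way version of the two-party testing model of Andoni *et al.* [2], which is the closest earlier work. For total variation distance on $k$ symbols, they show that $\tilde O(1+k^2/(n^2\varepsilon^4))$ bits suffice whenever $n$ is large enough for testing, and that this is nearly optimal for constant $\varepsilon$. Diakonikolas *et al.* [12] study the same distance in streams. With a constant summary, the bound of [2] needs a window of length about $|\mathcal X|$, which is exponential in the number of features.

A better baseline comes from differential privacy. One can make private multiplicative weights [18] replicable by the reduction in [8] and hash the output. Up to logarithmic factors, this gives a constant summary at window length $a^2b/\varepsilon^4$. Theorem 3.1 saves a factor of $a$, and Theorem 4.1 shows that no further saving is possible in general.

Littlestone dimension [21] is known to characterize private learning [1] and private synthetic data [5, 15]. On finite domains, a version of the sufficiency half of Theorem 3.3 can be assembled from these results and [8]. Our direct proof adapts the irreducibility method of Ghazi *et al.* [15] and Lyu [22]. The necessity half uses Ramsey's theorem in the manner of [1]. Theorem 3.4 follows known links between memory, statistical queries and margins [10, 24].

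We also use regularized maximum entropy estimation [14], distribution-dependent PAC-Bayesian priors [9], Euclidean hashing [11], sampling with side information [6], the direct sum method [3], and Fisher information bounds for quantized data [4]. To our knowledge, the stability bound of Lemma 3.1 and the coupling of Lemma 6.1 are new.

## 3 Drift Detection from Summaries

Let $\mathcal X$ be countable, let $\mathcal F$ be a nonempty class of functions $f:\mathcal X\to[0,1]$, and let $0<\varepsilon\le1$. The functions may be classifiers, clauses or losses. We write $Pf$ for the mean of $f$ under $P$ and set
$$d(P,Q):=\sup_{f\in\mathcal F}|Pf-Qf|.$$
The older window $\overline X$ and the recent window $\underline X$ are independent samples of size $n$ from unknown distributions $P$ and $Q$. Their empirical distributions are $\hat P$ and $\hat Q$. As an argument of $d$, a tuple of examples stands for its empirical distribution.

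An *$(n,s)$-detector* computes an $s$-bit summary from $\overline X$. It then decides from the summary and $\underline X$ whether to raise an alarm. Both steps may read a common random seed that is independent of the data. The alarm probability must be at most $1/3$ whenever $P=Q$, and at least $2/3$ whenever $d(P,Q)\ge\varepsilon$. A majority vote over independent copies reduces both errors to $\delta$ and multiplies $n$ and $s$ by $O(\ln(1/\delta))$.

We denote the Kullback-Leibler divergence by $D$ and put $J(R,R'):=D(R\|R')+D(R'\|R)$. The letters $C$ and $c$ denote positive universal constants, which may differ between statements.

### 3.1 A Two-Bit Density Estimation Test

Let $\mathcal X$ and $\mathcal F$ be finite, with $a=\ln(2|\mathcal F|)$ and $b=\ln(2|\mathcal X|)$. Let $\mathcal F'$ consist of all $f$ and $1-f$ with $f\in\mathcal F$, and let $U$ be uniform on $\mathcal X$. With $\lambda:=\varepsilon/(8b)$ and $\tau:=\varepsilon/(8a)$, we define the density estimate
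$$R_P:=\operatorname*{argmin}_{R}\Big[\lambda D(R\|U)+\tau\ln\Big(\frac1{|\mathcal F'|}\sum_{f\in\mathcal F'}e^{(Pf-Rf)/\tau}\Big)\Big],\tag{1}$$
where $R$ ranges over the distributions on $\mathcal X$. The second term forces $R$ to match the means of $P$. The first term removes the details that $\mathcal F$ cannot see.

**Lemma 3.1** *For every $P$ we have $d(R_P,P)\le\varepsilon/4$. If $\hat P$ and $\hat P'$ come from independent samples of size $n$ from $P$, then*
$$\mathbf E\,J(R_{\hat P},R_P)\le\frac{32ab}{\varepsilon^2n},\qquad \mathbf E\,J(R_{\hat P},R_{\hat P'})\le\frac{64ab}{\varepsilon^2n}.$$

Thus two long windows from one source yield nearly the same density, even if they have no example in common. The test compares densities by hashing. Its seed consists of a standard Gaussian vector $g\in\mathbb R^{\mathcal X}$, a uniform $u\in[0,1]$ and a uniformly random function $\chi:\mathbb Z\to\{0,1\}^2$. The summary of a window is
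$$\chi\Big(\Big\lfloor u+\frac{50}{\varepsilon}\sum_{x}g(x)\sqrt{R_{\hat P}(x)}\Big\rfloor\Big),\tag{2}$$
and an alarm is raised if the two windows have different summaries.

**Theorem 3.1** *If $\mathcal X$ and $\mathcal F$ are finite and $n\ge Cab/\varepsilon^4$, this test is an $(n,2)$-detector.*

Both windows are treated alike, so any two stored summaries can be compared later without further data.

### 3.2 A Test Based on Synthetic Examples

For shorter windows, two estimates from the same source may be far apart in total variation. Lemma 3.1 still bounds their divergence. Examples drawn from $R_{\hat P}$ can therefore be described cheaply to someone who knows $R_{\hat Q}$, provided that no drift has occurred. The second test stores such a description of $O(a/\varepsilon^2)$ synthetic examples. It raises an alarm unless the description decodes to examples that agree with the recent window.

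**Theorem 3.2** *If $\mathcal X$ and $\mathcal F$ are finite and $n\ge Ca/\varepsilon^2$, there is an $(n,s)$-detector with*
$$s\le C\Big(1+\frac{a^2b}{\varepsilon^4n}\Big).$$

### 3.3 Tests for Infinite Classes

We now allow infinite classes, but require binary values. The *Littlestone dimension* $\operatorname{Ldim}\mathcal F$ is the smallest worst-case number of mistakes of a deterministic online learner for $\mathcal F$ [21].

**Theorem 3.3** *Let $\mathcal X$ be countable, $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ and $0<\varepsilon\le1$. The following are equivalent.*

1. *An $(n,s)$-detector exists for some finite $n$ and $s$.*
2. *An $(n,2)$-detector exists for some finite $n$.*
3. *$\operatorname{Ldim}\mathcal F$ is finite.*

A detector is *streaming* if it reads the $2n$ examples once and keeps only $s$ bits after each of them. Its updates may depend on the seed and on the position in the stream. We say that $\mathcal F$ *has a margin* if there are $\gamma>0$ and a map $\phi$ from $\mathcal X$ to the unit ball of a Hilbert space such that each $f\in\mathcal F$ satisfies
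$$(2f(x)-1)(\langle w,\phi(x)\rangle-w_0)\ge\gamma\quad\text{for all }x$$
with some $\|w\|\le1$ and $|w_0|\le1$.

**Theorem 3.4** *Under the assumptions of Theorem 3.3, a streaming $(n,s)$-detector exists for some finite $n$ and $s$ if and only if $\mathcal F$ has a margin. In that case the detector can be taken to be a rounded random projection of a kernel mean difference [16].*

The conditions are distinct. Thresholds on the rationals have VC dimension one and infinite Littlestone dimension. Hence linear classifiers on $\mathbb Q^m$ satisfy uniform convergence, yet admit no bounded summary at any window length. The lines of a disjoint union of finite projective planes have Littlestone dimension two. They have no margin if the orders $q$ are unbounded, because the mean of $\phi$ over a random line has expected squared distance at most $1/(q+1)$ from its mean over the plane.

## 4 Lower Bounds

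In this section we compare the tests with the best possible ones. We address two questions.

1. Does a two-bit summary really require windows as long as those of Theorem 3.1, even for familiar classes?
2. If the windows are short, can the summary be shorter than in Theorem 3.2?

Throughout, $\varepsilon_0>0$ is a sufficiently small universal constant.

### 4.1 Linear Classifiers and Clauses

**Theorem 4.1** *Let $p,q\ge1$ be integers and $\varepsilon\le\varepsilon_0$. There are an integer $r\le\varepsilon^{-2}$, a domain of $qr2^p$ vectors in $\{0,1\}^{q+r+p}$, and a class of at most $2^qrp$ linear classifiers with weights in $\{0,1\}$, such that every $(n,s)$-detector with $n\ge q\varepsilon^{-2}\ln(2q\varepsilon^{-2})$ satisfies*
$$sn\ge cqp/\varepsilon^4.$$
*For $q=1$ the class can be taken to consist of clauses with two literals.*

**Corollary 4.1** *Let $\varepsilon\le\varepsilon_0$.*

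1. *If $q\ge\ln(p/\varepsilon)$ and $p\ge\ln(q/\varepsilon)$, this class has $a=O(q)$ and $b=O(p)$, and every $(n,2)$-detector has $n=\Omega(qp/\varepsilon^4)$.*
2. *For the linear classifiers on $\{0,1\}^m$ with weights in $\{-1,0,1\}$ and arbitrary thresholds, where $m\ge3/\varepsilon^2$, the shortest window of a two-bit detector is $\Theta(m^2/\varepsilon^4)$.*
3. *For the clauses with at most $l\ge2$ literals on $\{0,1\}^m$, where $m\ge3/\varepsilon^2$ and $n\ge Cl\varepsilon^{-2}\ln m$, the shortest summary has $1+m/(\varepsilon^4n)$ bits, up to a factor $O(l^2\ln^2m)$.*

For these linear classifiers, stored windows of length $O(m/\varepsilon^2)$ suffice. Reducing the summary to two bits squares this length. For clauses, the summary is nearly linear in $m$, although for fixed $l$ the CNF test of [13] keeps track of $\Theta(m^l)$ candidate clauses.

### 4.2 Short Windows

Theorem 4.1 is weaker than Theorem 3.2 by a factor of $a$. For short windows, a different class closes this gap.

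**Theorem 4.2** *Let $\varepsilon\le\varepsilon_0$, let $p$ be odd, and let $q\ge3\ln(p/\varepsilon)$ be an integer. There are a domain of at most $q\varepsilon^{-2}2^p$ points and a class of at most $4^q$ binary classifiers such that every $(n,s)$-detector with*
$$q\varepsilon^{-2}\ln(2q\varepsilon^{-2})\le n\le cp/\varepsilon^4$$
*satisfies $s\ge cq^2p/(\varepsilon^4n)$.*

If also $p\ge\ln(q/\varepsilon)$, then $a=O(q)$ and $b=O(p)$, so the bound matches Theorem 3.2 up to a constant factor. At the lower end of the range, no summary is then shorter than the window itself by more than a factor $O(\ln^2(q/\varepsilon))$.

## 5 Conclusion

We studied what a drift detector has to remember about the past. For finite classes and domains, two bits suffice at window length $O(ab/\varepsilon^4)$, and this length is optimal in the worst case. For binary classes on countable domains, uniform convergence is not enough to permit a bounded summary. The exact condition is online learnability, and it becomes the existence of a margin if the working memory is bounded as well.

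Some questions remain open. We have not determined the worst-case summary length for windows between the orders $b/\varepsilon^4$ and $ab/\varepsilon^4$. For the linear classifiers of Corollary 4.1, our bounds below the two-bit window length differ by a factor of $m$. It would also be useful to know when the estimate (1) can be replaced by one that is computable in time polynomial in the number of features.

## 6 Appendix: Proofs

We write $\mathrm{TV}$ for total variation distance and use the standard inequalities
$$d(R,R')\le\mathrm{TV}(R,R')\le\|\sqrt R-\sqrt{R'}\|_2\le\tfrac12\sqrt{J(R,R')}.\tag{3}$$
We set $\operatorname{Ldim}\emptyset=-1$. If both restrictions of a class at one point have Littlestone dimension at least $\ell\ge0$, then the class has dimension at least $\ell+1$ [21]. We also need two classical results.

**Theorem 6.1 (Shelah, Hodges; see [1])** *A binary class has infinite Littlestone dimension if and only if, for every $N$, there are points $x_1,\dots,x_N$ and members $f_1,\dots,f_N$ with $f_j(x_i)=1$ exactly when $i\le j$.*

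**Theorem 6.2 (Hilbert's inequality; see [23])** *For vectors $u_1,\dots,u_M$ and $v_1,\dots,v_M$ in a Hilbert space,*
$$\Big|\sum_{i\ne j}\frac{\langle u_i,v_j\rangle}{i-j}\Big|\le\pi\Big(\sum_i\|u_i\|^2\Big)^{1/2}\Big(\sum_j\|v_j\|^2\Big)^{1/2}.$$

### 6.1 Proof of Lemma 3.1

At $R=P$ the objective in (1) is at most $\lambda b=\varepsilon/8$. At any $R$ it is at least $d(R,P)-\tau a=d(R,P)-\varepsilon/8$. This proves the first claim.

Because of the entropy term, the minimizer $R=R_P$ is unique and positive. Let $w$ be the distribution on $\mathcal F'$ with $w(f)\propto e^{(Pf-Rf)/\tau}$. The optimality condition and the definition of $w$ read
$$\lambda\ln R(x)=\sum_fw(f)f(x)+\text{const},\qquad \tau\ln w(f)=Pf-Rf+\text{const}.$$
Subtract the same equations for a second distribution $P'$, with solutions $R'$ and $w'$. Sum the first difference against $R-R'$ and the second against $w-w'$. On adding the results, the terms in $Rf-R'f$ cancel:
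$$\lambda J(R,R')+\tau J(w,w')=\sum_f(w(f)-w'(f))(Pf-P'f).\tag{4}$$

Let $\hat w$ belong to $\hat P$, put $\xi(f):=\hat Pf-Pf$, and set $G:=\mathbf E\langle\hat w,\xi\rangle$. Since $w$ is deterministic and $\mathbf E\xi=0$, equation (4) gives
$$G=\lambda\,\mathbf EJ(R_{\hat P},R_P)+\tau\,\mathbf EJ(\hat w,w).\tag{5}$$
The Donsker-Varadhan inequality states that
$$\frac2\tau\langle\hat w,\xi\rangle\le D(\hat w\|w)+\ln\sum_fw(f)e^{2\xi(f)/\tau}.$$
By (5), the first term on the right has expectation at most $G/\tau$. By Jensen's inequality and Hoeffding's lemma, the second has expectation at most $1/(2n\tau^2)$. Hence $G\le1/(2n\tau)$, and (5) yields
$$\mathbf EJ(R_{\hat P},R_P)\le\frac G\lambda\le\frac{32ab}{\varepsilon^2n}.$$
For the pair $\hat P,\hat P'$, independence shows that the right side of (4) has expectation $2G$. This gives the last claim. ∎

### 6.2 Proof of Theorem 3.1

Let $C$ be large. By Lemma 3.1, (3) and Markov's inequality, with probability at least $0.98$ both $\|\sqrt{R_{\hat P}}-\sqrt{R_P}\|_2$ and $\|\sqrt{R_{\hat Q}}-\sqrt{R_Q}\|_2$ are at most $\varepsilon/1000$. Fix such windows. The two numbers rounded in (2) differ by a centered Gaussian variable $Z$ with standard deviation $(50/\varepsilon)\|\sqrt{R_{\hat P}}-\sqrt{R_{\hat Q}}\|_2$.

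If $P=Q$, this deviation is at most $0.1$. Because of the uniform shift $u$, the integer parts differ with probability at most $\mathbf E|Z|\le0.1$. The alarm probability is thus at most $0.12$.

If $d(P,Q)\ge\varepsilon$, then $d(R_P,R_Q)\ge\varepsilon/2$. By (3), the standard deviation is at least $24.9$, so $\Pr[|Z|<1]\le0.04$. Different integers receive different hash values with probability $3/4$. The alarm probability is at least $0.98\cdot0.96\cdot0.75>2/3$. ∎

### 6.3 Proof of Theorem 3.2

By Hoeffding's inequality and the union bound, there is $t=O(a/\varepsilon^2)$ such that a sample of size at least $t$ is within $\varepsilon/16$ of its source in $d$ with probability at least $0.99$. We may assume $n\ge t$. Define
$$\mu:=R_{\hat P}^{\otimes t},\qquad\mu':=R_{\hat Q}^{\otimes t},\qquad K:=10\Big(1+\frac{64abt}{\varepsilon^2n}\Big),\qquad s:=\lceil\log_2(50e^K)\rceil.$$
This $s$ has the claimed order.

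The seed lists independent uniform triples $(T_i,u_i,\chi_i)\in\mathcal X^t\times[0,1]\times\{0,1\}^s$. Let $i^*$ be the first index with $u_i\le\mu(T_i)$. The summary is $\chi_{i^*}$. Given the windows, $T_{i^*}$ has law $\mu$, and $i^*\le5|\mathcal X|^t$ with probability at least $0.99$. From the recent window, the detector forms the list
$$\mathcal L:=\{i\le5|\mathcal X|^t:\ u_i\le e^K\mu'(T_i)\},$$
whose expected size is at most $5e^K$. It raises an alarm unless some $i\in\mathcal L$ has $\chi_i=\chi_{i^*}$ and $d(T_i,\hat Q)\le\varepsilon/2$.

With probability at least $0.97$, the distances $d(\hat P,P)$, $d(\hat Q,Q)$ and $d(T_{i^*},R_{\hat P})$ are all at most $\varepsilon/16$. Since $d(R_{\hat P},\hat P)\le\varepsilon/4$, we then have
$$|d(T_{i^*},\hat Q)-d(P,Q)|\le7\varepsilon/16.\tag{6}$$

Suppose $P=Q$. Under $\mu$, the negative part of $\ln(\mu/\mu')$ has mean at most one. By Lemma 3.1, the positive part therefore has overall expectation at most $K/10$. Hence $\mu(T_{i^*})\le e^K\mu'(T_{i^*})$ with probability at least $0.9$, and $i^*\in\mathcal L$ with probability at least $0.89$. Together with (6), this bounds the alarm probability by $0.14$.

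Suppose $d(P,Q)\ge\varepsilon$. Under (6), the index $i^*$ fails the distance check. Another index in $\mathcal L$ has the same hash value with probability at most $5e^K2^{-s}\le0.1$. The alarm probability is at least $0.87$. ∎

### 6.4 Proof of Theorem 3.3

Statement 2 trivially implies statement 1.

**Statement 3 implies statement 2.** The VC dimension is at most the Littlestone dimension, so uniform convergence holds. In particular, there is $k$ such that every distribution is within $\varepsilon/8$ in $d$ of some $T\in\mathcal X^k$. Define $g_T(f,i):=f(T_i)$ on $\mathcal Z:=\mathcal F\times\{1,\dots,k\}$, and let $\mathcal G$ be the class of all $g_T$.

The condition in Theorem 6.1 is symmetric in points and functions. Hence the dual class of maps $f\mapsto f(x)$ has finite Littlestone dimension. Running $k$ copies of an online learner for it shows that $\Lambda:=\operatorname{Ldim}\mathcal G$ is finite.

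Set $k_\Lambda:=0$ and $k_{\ell-1}:=2k_\ell+k$. The *rank* of a nonempty $V\subseteq\mathcal G$ is the least $\ell\in\{0,\dots,\Lambda\}$ such that a decision tree of depth at most $k_\ell$, querying points of $\mathcal Z$, splits $V$ into parts of Littlestone dimension at most $\ell$. For $V$ of rank $\ell$, the *core* of $V$ is the set of all $g:\mathcal Z\to\{0,1\}$ such that
$$\operatorname{Ldim}\{h\in V:h=g\text{ on }S\}\ge\ell\quad\text{whenever }S\subseteq\mathcal Z,\ |S|\le k_\ell+k.$$
Fix a tree that witnesses the rank. We need three facts.

*The core has at most $2^{k_0}$ elements.* Suppose two of its elements reach the same leaf and differ at $z$. Taking $S$ to be the path together with $z$ shows that both restrictions at $z$ of that leaf's part have dimension at least $\ell$. This is impossible.

*The core is nonempty.* For each part $W$ and each $z$, choose $g_W(z)$ so that $\{h\in W:h(z)\ne g_W(z)\}$ has dimension below $\ell$. Suppose no $g_W$ is in the core, and let $S_W$ witness this. Query all of $S_W$ at the leaf of $W$. The new tree has depth at most $2k_\ell+k$, and all its parts have dimension below $\ell$. For $\ell\ge1$ this contradicts minimality, and for $\ell=0$ it contradicts $V\neq\emptyset$.

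*If $V\subseteq V'$, the rank of $V$ is at most that of $V'$. If the ranks agree, the core of $V$ is contained in that of $V'$.* This is immediate from the definitions.

Consequently, along any increasing chain the pair of rank and core changes at most $N:=(\Lambda+1)2^{k_0}$ times. If the pair agrees for $V\subseteq V'$, it is also the same for every set between them.

For $t\ge\varepsilon/8$, let $V_t(P):=\{g_T:d(T,P)\le t\}$, which is nonempty. Divide $[\varepsilon/8,\varepsilon/4]$ into $10N$ equal intervals. The seed selects one of them uniformly, say $[t_-,t_+]$ with midpoint $t$. The summary is a random two-bit hash of the core of $V_t(\hat P)$; only countably many cores can occur. An alarm is raised if the two windows have different summaries. For large $n$, uniform convergence gives
$$V_{t_-}(P)\subseteq V_t(\hat P)\subseteq V_{t_+}(P)$$
and the corresponding inclusions for $Q$, all together with probability at least $0.98$.

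If $P=Q$, then rank and core agree at the two endpoints with probability at least $0.9$. The alarm probability is thus at most $0.12$.

Now let $d(P,Q)\ge\varepsilon$, and assume the inclusions. Take $S=\{f\}\times\{1,\dots,k\}$ in the definition of the core. It follows that every $g$ in the core of $V_t(\hat P)$ satisfies $|\frac1k\sum_ig(f,i)-Pf|\le\varepsilon/4$ for all $f$. The same holds for $Q$, so the two nonempty cores are disjoint. The alarm probability is at least $0.98\cdot0.75>2/3$.

**Statement 1 implies statement 3.** Suppose that an $(n,s)$-detector exists and that the dimension is infinite. Take a long sequence of points from Theorem 6.1, ordered by their indices. We may assume that the detector first shuffles each window. For disjoint $n$-sets $S,S'$ of these points, let $A(S,S')$ be the alarm probability.

Consider square-integrable functions of the seed and of $z\in\{0,1\}^s$. Let $u_S$ indicate that $S$ has summary $z$, and let $v_{S'}$ indicate that $z$ and $S'$ cause an alarm. Then
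$$A(S,S')=\langle u_S,v_{S'}\rangle,\qquad\|u_S\|=1,\qquad\|v_{S'}\|\le2^{s/2}.$$

Let $\gamma:=1/(10(2n^2+1))$. A *pattern* is one of the $\binom{2n}{n}$ ways in which $S$ and $S'$ can interleave. Color each $2n$-set by the list of the values $\lfloor A(S,S')/\gamma\rfloor$ over all patterns. Ramsey's theorem gives an arbitrarily large set $H$ and numbers $A_\eta$ such that $A(S,S')\in[A_\eta,A_\eta+\gamma)$ whenever $S,S'\subseteq H$ have pattern $\eta$.

Let $\eta$ and $\eta'$ differ by swapping two adjacent points. Fix the other $2n-2$ points so that $M$ points of $H$ lie in the gap where the swap occurs. Complete the first set by the $i$th of these and the second by the $j$th, obtaining $S_i$ and $S'_j$. Their pattern is $\eta$ for $i<j$ and $\eta'$ for $i>j$, or conversely. Since $\sum_{i>j}1/(i-j)\ge M(\ln M-1)$, Theorem 6.2 gives
$$|A_\eta-A_{\eta'}|\le\gamma+\frac{\pi2^{s/2}}{\ln M-1}\le2\gamma$$
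for large $M$. Any two patterns are connected by at most $n^2$ swaps. Hence all values of $A$ on $H$ lie in an interval of length $0.1$.

Now compare two cases. In the first, $P=Q$ is uniform on $H$. In the second, $P$ and $Q$ are uniform on the lower and upper halves of $H$, so that $d(P,Q)=1$. If $H$ is large, all $2n$ examples are distinct with probability at least $0.9$ in both cases. The alarm probabilities then differ by at most $0.2$, a contradiction. ∎

### 6.5 Proof of Theorem 3.4

Take a streaming detector. Let $\phi(x)(\omega,i,z,z')$ indicate that, with seed $\omega$, reading $x$ at position $i$ of the recent window moves state $z$ to $z'$. With $i,z,z'$ uniform, $\phi(x)$ lies in the unit ball of $L^2$. Change the law of the recent examples from $P$ to $Q$, one position at a time. Each change alters the alarm probability by at most the expected sum of the absolute changes in the transition probabilities. Therefore $d(P,Q)\ge\varepsilon$ implies
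$$\tfrac13\le n4^s\|P\phi-Q\phi\|_{L^1}\le n4^s\|P\phi-Q\phi\|_{L^2}.$$
For nonconstant $f$, this applies to all $P$ on $f^{-1}(1)$ and $Q$ on $f^{-1}(0)$. The convex hulls of the images of these two sets are thus at distance at least $1/(3n4^s)$. A hyperplane separates them with margin $\gamma=1/(6n4^s)$. Constant functions are represented by $w=0$ and $w_0=\pm1$.

Conversely, suppose that $\mathcal F$ has a margin. Choose a polynomial, of degree $k$ say, that is within $\varepsilon/4$ of $\mathbf I[t>0]$ for $\gamma\le|t|\le2$. Evaluated at $\langle w,\phi(x)\rangle-w_0$, it is a linear functional of
$$\psi(x):=(k+1)^{-1/2}\big(\phi(x)^{\otimes j}\big)_{0\le j\le k},$$
with norm at most some $B$ independent of $f$. Hence $d(P,Q)\ge\varepsilon$ implies $\|P\psi-Q\psi\|\ge\beta:=\varepsilon/(2B)$.

Let the seed be a centered Gaussian process $Z$ with covariance $\langle\psi(x),\psi(x')\rangle$. Given the data, $\hat PZ-\hat QZ$ is Gaussian with standard deviation $\|\hat P\psi-\hat Q\psi\|$. Since $\mathbf E\|\hat P\psi-P\psi\|^2\le1/n$, for large $n$ this deviation is within $\beta/100$ of $\|P\psi-Q\psi\|$ with probability at least $0.99$.

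Clip the values $Z(x)$ at a level that each exceeds in absolute value with probability at most $1/(200n)$. Round them to the nearest multiple of $\beta/100$. The running signed sum then takes finitely many values. Raise an alarm if the resulting difference of means exceeds $\beta/20$ in absolute value. Outside an event of probability $0.02$, a false alarm requires a standard Gaussian to exceed $4$ in absolute value, and a miss requires it to be below $0.061$ in absolute value. Both errors are below $0.1$. ∎

### 6.6 A Gaussian Model for the Lower Bounds

For $\theta\in\mathbb R^{k\times p}$, let $P_\theta$ be the following distribution. Draw a *cell* $\ell\in\{1,\dots,k\}$ uniformly, add standard Gaussian noise to row $\ell$ of $\theta$, and let $y\in\{0,1\}^p$ record which entries are positive. The example is $(\ell,y)$. We write $\Phi$ for the standard Gaussian distribution function.

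Assume $n\ge k\ln(2k)$ and put
$$\sigma^{-2}:=\lceil8n/k\rceil\le10n/k.$$
By Chernoff's bound, some cell receives more than $\sigma^{-2}$ of the $n$ examples with probability at most $k(2k)^{-8}<0.01$. Let $g$ be standard Gaussian. By sufficiency of the sample mean, one can generate $\sigma^{-2}$ independent draws from $N(\theta,I)$ out of the single observation $\theta+\sigma g$, without knowing $\theta$. A window from $P_\theta$ can thus be simulated from $\theta+\sigma g$ up to total variation $0.01$.

We may therefore let a detector compute its summary $z$ from $\theta+\sigma g$, and its decision from $z$ and $\theta'+\sigma g'$. This changes its alarm probability on $(P_\theta,P_{\theta'})$ by at most $0.02$.

Fix the seed, and let $L_z(\theta)$ be the probability of summary $z$. We discard summaries that never occur. Each remaining $L_z$ is smooth and positive, with
$$\nabla\ln L_z=\mathbf E[g\mid z]/\sigma,\qquad\nabla^2\ln L_z=(\operatorname{Cov}[g\mid z]-I)/\sigma^2\succeq-I/\sigma^2.\tag{7}$$
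For $\mu:=\mathbf E[g\mid z]$, Jensen's inequality gives
$$e^{\|\mu\|^2}\le\mathbf E[e^{\langle\mu,g\rangle}\mid z]\le e^{\|\mu\|^2/2}/L_z.$$
Thus $\|\mu\|^2\le2\ln(1/L_z)$. The entropy of $z$ is at most $s$, so for every $\theta$
$$\sum_z\frac{\|\nabla L_z(\theta)\|^2}{L_z(\theta)}\le\frac{2s}{\sigma^2}.\tag{8}$$

### 6.7 Proof of Theorem 4.1 and Corollary 4.1

**The class.** Let $r$ be a power of two, to be chosen below. Let $H$ be the $r\times r$ Sylvester-Hadamard matrix. Its rows are orthogonal, and at least half of the entries in each row equal $1$. We use $k=qr$ cells, indexed by pairs $(i,\ell)$ with $i\le q$ and $\ell\le r$. An example is encoded by the $i$th unit vector, the bits $\mathbf I[H_{u\ell}=1]$ for $u\le r$, and $y$.

For $S\subseteq\{1,\dots,q\}$, $u\le r$ and $j\le p$, define
$$f_{S,u,j}:=\mathbf I\big[\,\mathbf I[i\in S]+\mathbf I[H_{u\ell}=1]+y_j\ge3\,\big].$$
This is a linear classifier with weights in $\{0,1\}$. For $q=1$ and nonempty $S$, its complement is a clause with two literals.

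**The drift.** Let $E_{u,j}$ be the space of matrices that vanish outside column $j$ and have entries of the form $\delta_iH_{u\ell}/\sqrt r$ in that column. These $rp$ spaces decompose $\mathbb R^{k\times p}$ orthogonally. Let $\Pi$ project onto a uniformly random one, and let $\theta,\theta^*$ be independent standard Gaussian matrices. Define
$$\theta_t:=\theta-\Pi\theta+\cos t\,\Pi\theta+\sin t\,\Pi\theta^*,\qquad\theta':=\theta_{\pi/2}.$$

Given $(u,j)$, the coefficients $\delta_i$ of $\theta'-\theta$ are independent $N(0,2)$ variables. They are independent of $(\theta+\theta')/2$, whose entries are centered Gaussians with variance at most one. For $S:=\{i:\delta_i>0\}$, the mean of $f_{S,u,j}$ changes by
$$W=\frac1{qr}\sum_{i\in S}\ \sum_{\ell:H_{u\ell}=1}\big(\Phi(\theta'_{i\ell j})-\Phi(\theta_{i\ell j})\big).$$
All terms are nonnegative. A term is at least a constant times $r^{-1/2}$ if $\delta_i\in[1,2]$ and the corresponding midpoint lies in $[-1,1]$. This event has probability bounded away from zero. Hence $\mathbf EW\ge2c_0/\sqrt r$ for a universal $c_0\in(0,1]$. Moreover $W\le\sum_i|\delta_i|/(q\sqrt r)$, so $\mathbf EW^2\le2/r$. The Paley-Zygmund inequality gives $\Pr[W\ge c_0/\sqrt r]\ge c_0^2/2$.

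Assume $\varepsilon_0\le c_0$, and let $r$ be the largest power of two not exceeding $c_0^2/\varepsilon^2$. Then $d(P_\theta,P_{\theta'})\ge\varepsilon$ with probability at least $c_0^2/2$.

**The summary.** Given $\Pi$, the matrix $\theta_t$ is standard Gaussian, and its derivative $\dot\theta_t$ is an independent $N(0,\Pi)$ variable. Also $\mathbf E\Pi=I/(rp)$. By the Cauchy-Schwarz inequality and (8), for every seed
$$\mathbf E\sum_z\Big|\frac{d}{dt}L_z(\theta_t)\Big|\le\Big(\mathbf E\sum_z\frac{\langle\nabla L_z(\theta_t),\dot\theta_t\rangle^2}{L_z(\theta_t)}\Big)^{1/2}\le\Big(\frac{20sn}{qr^2p}\Big)^{1/2}.$$

If $d(P_\theta,P_{\theta'})\ge\varepsilon$, the alarm probabilities for $(\theta,\theta')$ and $(\theta',\theta')$ differ by at least $1/3-0.04>1/4$. The recent window has the same law in both cases. The difference is therefore at most the average of $\frac12\sum_z|L_z(\theta)-L_z(\theta')|$ over the seed. Integrating over $t$, we obtain
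$$\frac{c_0^2}8\le\frac\pi4\Big(\frac{20sn}{qr^2p}\Big)^{1/2}.$$
Since $r\ge c_0^2/(2\varepsilon^2)$, the theorem follows.

**The corollary.** In part 1, the bounds on $a$ and $b$ follow from $r\le\varepsilon^{-2}$. Let $n_1:=\lceil q\varepsilon^{-2}\ln(2q\varepsilon^{-2})\rceil$, which is at most $4qp/\varepsilon^2$. A detector can ignore examples, so an $(n,2)$-detector with $n<n_1$ gives an $(n_1,2)$-detector. For small $\varepsilon_0$ this contradicts the theorem. Hence $n\ge n_1$, and the theorem applies.

In part 2 we have $a,b=O(m)$, so Theorem 3.1 gives the upper bound. The lower bound is part 1 with $q=p=\lfloor m/3\rfloor$ and the unused features set to zero. In part 3 we have $a=O(l\ln m)$ and $b=O(m)$. Apply Theorem 3.2, and apply Theorem 4.1 with $q=1$ and $p=\lfloor m/3\rfloor$. The latter also forces $s\ge1$. ∎

### 6.8 Proof of Theorem 4.2

The proof rests on a coupling. It shows that a random shift can be hard to notice even if every possible shift is long, provided that all well-spread averages of the shifts are short.

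**Lemma 6.1** *Let $q\ge2$ and $M=4^q$. Let $\Delta_1,\dots,\Delta_M$ be vectors in a Euclidean space such that*
$$\Big\|\sum_j\beta_j\Delta_j\Big\|\le v\quad\text{whenever }0\le\beta_j\le2^{-q}\text{ and }\sum_j\beta_j\le1.\tag{9}$$
*Let $h$ be a smooth positive density with $\nabla^2\ln h\succeq-BI$ for some finite $B$, and with finite $\mathcal I(h):=\int\|\nabla h\|^2/h$. Let $\theta\sim h$, a uniform $\iota\in\{1,\dots,M\}$ and a standard Gaussian $g$ be independent. Then*
$$\mathrm{TV}(\theta+\Delta_\iota+\sigma g,\ \theta+\sigma g)\le\frac{1+v\sqrt{\mathcal I(h)}}{q\ln2-1}+\frac v\sigma.$$

*Proof.* Put $\Delta_0:=0$ and $\rho:=\max_j\|\Delta_j\|$. Fix an integer $N$ and let $\delta:=1/N$. Starting from the given pair $(\theta,\iota)$, we repeat the following round $N$ times.

1. Set $\theta':=\theta+\delta\Delta_\iota$, and let $\beta_j:=\Pr[\iota=j\mid\theta']$ for $0\le j\le M$.
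2. Draw an index $\iota'$ from $\beta$, using fresh randomness.
3. Call $j\ge1$ *heavy* if $\beta_j>2^{-q}$. If $\iota$ is heavy, *cancel* it by setting $\iota:=0$.
4. Set $\theta:=\theta'-\delta\Delta_{\iota'}$.

Two properties hold at the start of every round. First, $\theta$ has density $h$. This is because $(\theta',\iota')$ has the same law as $(\theta',\iota)$ before step 3. Second, $\Pr[\iota=j\mid\theta]\le2^{-q}$ for $j\ge1$. This is true initially. After step 3 the bound holds given $\theta'$, and the new $\theta$ is independent of $\iota$ given $\theta'$. By (9), the second property implies $\|\mathbf E[\Delta_\iota\mid\theta]\|\le v$.

We first bound the probability $p_0$ that the index is ever cancelled. Let $\nu_0:=1$ and $\nu_j:=1/M$ for $j\ge1$. Consider the potential
$$\Psi:=\mathbf E\ln\frac{\Pr[\iota\mid\theta]}{\nu_\iota},$$
with $\theta'$ in place of $\theta$ between steps 1 and 4. Initially $\Psi=0$. Since $\sum_j\nu_j=2$, we always have $\Psi\ge-\ln2$.

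Let $h'$ be the density of $\theta'$. For each value of $\iota$, step 1 is a translation, so it changes $\Psi$ by $\mathbf E\ln(h(\theta)/h'(\theta'))$. Taylor's formula and $\ln x\le x-1$ give
$$\ln\frac{h(\theta)}{h'(\theta')}\le-\delta\langle\nabla\ln h(\theta),\Delta_\iota\rangle+\frac{B\delta^2\rho^2}2+\Big(\frac{h(\theta')}{h'(\theta')}-1\Big).$$
The last term has mean zero. Conditioning the first term on $\theta$ shows that step 1 increases $\Psi$ by at most $\delta v\sqrt{\mathcal I(h)}+B\delta^2\rho^2/2$.

Let $\zeta$ be the sum of the $\beta_j$ over the heavy indices. Step 3 removes the terms $\beta_j\ln(M\beta_j)\ge\beta_jq\ln2$ for heavy $j$. It increases the term $\beta_0\ln\beta_0$ by at most $\zeta$. It therefore lowers $\Psi$ by at least $(q\ln2-1)\mathbf E\zeta$. Step 4 does not increase $\Psi$, by the data processing inequality. The values $\mathbf E\zeta$ of all rounds sum to $p_0$. Hence
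$$p_0\le\frac{\ln2+v\sqrt{\mathcal I(h)}+B\delta\rho^2/2}{q\ln2-1}.$$

If no cancellation occurs, the final $\theta$ equals the initial $\theta+\Delta_\iota$ minus $\Xi$, where $\Xi$ is the sum of the $N$ vectors $\delta\Delta_{\iota'}$. Given everything before its draw, $\Delta_{\iota'}$ has mean $\sum_j\beta_j\Delta_j$. Separating the heavy indices and using (9) bounds the norm of this mean by $v+\rho\zeta$. The deviations from the conditional means are martingale differences, whose total contribution to $\Xi$ has second moment at most $\delta\rho^2$. Thus
$$\mathbf E\|\Xi\|\le v+\delta\rho+\sqrt\delta\,\rho.$$

The final $\theta$ has density $h$, and $\mathrm{TV}(x+\sigma g,x'+\sigma g)\le\|x-x'\|/\sigma$ for fixed $x,x'$. The distance in the lemma is therefore at most $p_0+\mathbf E\|\Xi\|/\sigma$. Letting $N\to\infty$ proves the claim. ∎

We now prove the theorem. We use the model of Section 6.6 with
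$$\alpha:=C_1\varepsilon,\qquad k:=\lfloor c_1q/\alpha^2\rfloor,\qquad M:=4^q.$$
The constants are chosen in the order $C_1\ge1$, $c_1\le1$, $c$, $\varepsilon_0$. A small $\varepsilon_0$ ensures that $\alpha\le1$ and that $k$ and $q$ are as large as needed. Since $k\le q/\varepsilon^2$, we have $n\ge k\ln(2k)$.

**The shifts.** Draw independent uniform sign matrices $A^1,\dots,A^M\in\{-1,1\}^{k\times p}$. There are at most $(M+1)^{2^q}$ index sets $S$ with $|S|\le2^q$. The unit sphere has a $1/2$-net with at most $5^{kp}$ points. For each set and each point of the net, the inner product with $\sum_{j\in S}A^j$ is sub-Gaussian with variance proxy $2^q$. The assumption on $q$ gives $kp\le q2^q$. By the union bound, we can therefore fix matrices with
$$\Big\|\sum_{j\in S}A^j\Big\|\le C_22^q\sqrt q\quad\text{whenever }|S|\le2^q,$$
where $C_2$ is universal. The vectors $2^{-q}\mathbf 1_S$ are the extreme points of the set of weights in (9). So the shifts $\Delta_j:=\alpha A^j/\sqrt p$ satisfy (9) with $v=C_2\alpha\sqrt{q/p}$.

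**The class.** For $1\le\iota\le M$, define
$$f_\iota(\ell,y):=\mathbf I\Big[\sum_{j=1}^pA^\iota_{\ell j}(2y_j-1)>0\Big].$$
Fix $\iota$ and let $\theta$ be standard Gaussian. Let $\Gamma_\ell$ be the increase in the mean of $f_\iota$ within cell $\ell$ when $\theta$ is replaced by $\theta+\Delta_\iota$. The $\Gamma_\ell$ are independent. They are nonnegative by monotonicity, and at most $\alpha$ because each row of $\Delta_\iota$ has length $\alpha$.

Write $F(\beta):=\Pr[\mathrm{Bin}(p,\beta)>p/2]$. Averaging over $\theta$ gives $\mathbf E\Gamma_\ell=F(\Phi(\alpha/\sqrt{2p}))-F(1/2)$. The derivative
$$F'(\beta)=p\binom{p-1}{(p-1)/2}\big(\beta(1-\beta)\big)^{(p-1)/2}$$
is at least a constant times $\sqrt p$ for $|\beta-1/2|\le1/(2\sqrt p)$. Hence $\mathbf E\Gamma_\ell\ge c_2\alpha$ for a universal $c_2\in(0,1]$. Take $C_1:=2/c_2$. For large $k$, Chebyshev's inequality shows that $d(P_\theta,P_{\theta+\Delta_\iota})\ge\varepsilon$ with probability at least $0.99$.

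**The summary.** Now let $\iota$ be uniform. Averaged over $\theta$ and $\iota$, the alarm probabilities for $(\theta,\theta+\Delta_\iota)$ and $(\theta,\theta)$ differ by at least $0.99\cdot\frac23-\frac13-0.04>\frac14$.

Fix the seed. The posterior density of $\theta$ given the summary is $h_z(\theta)\propto e^{-\|\theta\|^2/2}L_z(\theta)$. By (7), it satisfies the Hessian condition of Lemma 6.1. Using $\sum_z\nabla L_z=0$ and (8), we get
$$\mathbf E\,\mathcal I(h_z)=\mathbf E\|\nabla\ln L_z(\theta)-\theta\|^2\le kp+2s/\sigma^2.$$
Apply the lemma conditionally on $z$, and average over $z$ and the seed. By Jensen's inequality,
$$\frac14\le\frac{1+\sqrt{v^2kp+2sv^2/\sigma^2}}{q\ln2-1}+\frac v\sigma.\tag{10}$$

Since $k\ge c_1q/(2\alpha^2)$, our parameters satisfy
$$v^2kp\le C_2^2c_1q^2,\qquad\frac{v^2}{\sigma^2}\le\frac{20C_2^2C_1^4}{c_1}\cdot\frac{\varepsilon^4n}p.$$
Suppose that $n\le cp/\varepsilon^4$ and $s<cq^2p/(\varepsilon^4n)$. If $c_1$ and then $c$ are small enough, we have $v/\sigma\le1/20$, and the square root in (10) is at most $q/20$. For large $q$, the right side of (10) is then below $1/4$. This contradiction proves the theorem. ∎
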